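\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sB}{\mathsf B}
\newcommand{\sH}{\mathsf H}
\newcommand{\dk}{\mathsf d_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wIGW}{\mathrm{wIGW}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\seeproof}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
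\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Sample Complexity of Barycentric Weak\\ Inner-Product Gromov--Wasserstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barycentric weak inner-product Gromov--Wasserstein (wIGW) matches a coarse source
geometry with the conditional means of a fine target. We determine how many samples
this comparison requires. For a source on the unit ball of $\R^k$ and a target on the
unit ball of $\R^d$, the minimax sample size for estimating wIGW to accuracy
$\varepsilon$ is
\[
 \varepsilon^{-2}+\varepsilon^{-(k+1)/2}\min\{d,\varepsilon^{-2/3}\}^{1/4}
\]
up to logarithmic factors. This holds for each fixed $k$ and for every $d$ from order
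$\log(1/\varepsilon)$ to infinity. The unregularized plug-in estimator attains the
bound simultaneously for all sources, with no smoothness, uniqueness, or separation
assumption. In particular, for targets in a Hilbert space, and hence for arbitrary
bounded kernels, the sharp rate is $n^{-1/2}$ when $k\le2$ and $n^{-6/(3k+4)}$ when
$k\ge3$. The exponent is close to twice that of the ordinary Gromov--Wasserstein
distance. On the other hand, wIGW does not adapt exactly to the smaller dimension: a
large target raises the effective dimension from $k$ to $k+4/3$, and no further.
\end{abstract}

\section{Introduction}\label{sec:intro}

Gromov--Wasserstein (GW) transport aligns two laws that live in different spaces
\cite{Memoli}. Mroueh \cite{Mroueh} recently combined it with barycentric weak
optimal transport \cite{GRST,GJ} in order to treat one-to-many correspondences. Let
$\B^d$ be the closed unit ball of $\R^d$, with $\R^\infty=\ell^2$. For
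$\mu\in\cP(\B^k)$, $\nu\in\cP(\B^d)$, and a coupling $\pi\in\Pi(\mu,\nu)$, put
$m_\pi(x)=\E_\pi[Y\mid X=x]$. The discrepancy of \cite{Mroueh} is
\begin{equation}\label{eq:wigw}
 \wIGW(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}
 \Bigl(\iint\bigl(\ip{x}{x'}-\ip{m_\pi(x)}{m_\pi(x')}\bigr)^2
 d\mu(x)d\mu(x')\Bigr)^{1/2}.
\end{equation}
It vanishes when $\nu$ arises from an isometric copy of $\mu$ by adding conditionally
centered noise. The natural regime is therefore a low dimensional source and a target
whose noise may occupy many more dimensions.

\paragraph{From population laws to samples.}
In practice $\nu$ is replaced by the empirical law $\hat\nu_n$ of $n$ independent
draws, and \cite{Mroueh} does not quantify the effect of this step. Sampling destroys
the conditional centering on which the construction rests. The immediate estimate
$|\wIGW(\mu,\hat\nu_n)-\wIGW(\mu,\nu)|\le2W_2(\hat\nu_n,\nu)$ gives the rate
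$n^{-1/d}$ in high dimension. It charges the full statistical price for noise that
wIGW was designed to ignore. It gives no uniform rate for the kernel relation that
\cite{Mroueh} leaves to future work. The question is how much of this price is real.

\paragraph{The minimax rate.}
Define
\begin{equation}\label{eq:rate}
 r_k(n,d):=n^{-1/2}+
 \left(\frac{\min\{d,\,n^{4/(3k+4)}\}^{1/4}}{n}\right)^{2/(k+1)}.
\end{equation}
We prove that, for every $d\le\infty$ and every target,
\[
 \E\sup_{\mu\in\cP(\B^k)}\bigl|\wIGW(\mu,\hat\nu_n)-\wIGW(\mu,\nu)\bigr|
 \le C(\log n)^C\,r_k(n,d),
\]
where $C$ depends only on $k$. Once $d$ exceeds a constant multiple of $\log n$, no
estimator improves on $r_k(n,d)$ by more than logarithmic factors, even if the source
is known. For $k\ge3$ the required sample size thus grows like $d^{1/4}$ and then
saturates. For sources on the line or in the plane, the rate is parametric up to
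logarithms in every target dimension.

\paragraph{Where the exponents come from.}
The following heuristic describes the hardest targets. Conditional means see a
displacement of size $h$ only at second order. Accuracy $\varepsilon$ therefore
corresponds to source cells of side $h=\sqrt\varepsilon$, each containing
$M=nh^k$ observations. Suppose that the noise in a cell is balanced by about $D$ rare
outcomes, spread over $D\le d$ coordinates, each of conditional probability $1/M$. A
sample misses a constant fraction of them and leaves a mean error of squared length
$D/M^2$. These errors point in different directions in different cells, so their Gram
kernel has norm $\sqrt D/M^2$. Setting this equal to $\varepsilon$ gives
$M=D^{1/4}\varepsilon^{-1/2}$. The constraint $D\le M$ stops the growth at
$D=\varepsilon^{-2/3}$.

\paragraph{Relation to prior work.}
Empirical optimal transport adapts to the simpler of its two marginals \cite{HSM}.
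The same principle holds for squared GW costs, with squared distances \cite{ZGMS,GH}
and with distances \cite{LOW}. Kato and Wang \cite{KW} determined, up to logarithms,
the minimax rate of the unsquared quadratic GW distance. On the weak side, Kim, Kim,
Ruan, and Warren \cite{KKRW} bound the error of the Wasserstein projection distance in
convex order by the $W_2$ errors of the marginals. Ruan \cite{Ruan} proves central
limit theorems for such projections. Domingo-Enrich, Schiff, and Mroueh \cite{DSM}
obtain the exponent $2/d$ for a convex order criterion with Lipschitz test functions.
These weak results concern two laws in a common space.
Table~\ref{tab:prior} compares the rates. We know of no earlier statistical analysis
of \eqref{eq:wigw}.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}Xll@{}}
\toprule
Quantity & Spaces & Rate\\
\midrule
Squared GW costs \cite{ZGMS,LOW} & $\R^k,\R^d$, fixed $d\ge k$ & $n^{-2/k}$\\
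Quadratic GW distance \cite{KW} & $\R^k,\R^d$, fixed $d\ge k$ & $n^{-1/k}$, minimax\\
Projection distance in convex order \cite{KKRW} & $\R^d$ & $n^{-1/d}$, upper bound\\
Lipschitz convex order criterion \cite{DSM} & $\R^d$ & $n^{-2/d}$, upper bound\\
\midrule
wIGW, unsquared & $\log n\lesssim d\le n^{4/(3k+4)}$ &
 $(d^{1/4}/n)^{2/(k+1)}$, minimax\\
wIGW, unsquared & $n^{4/(3k+4)}\le d\le\infty$ & $n^{-2/(k+4/3)}$, minimax\\
\bottomrule
\end{tabularx}
\caption{Rates in dimensions above four, without logarithmic factors. The last two
rows are proved here.}
\label{tab:prior}
\end{table}

Several ingredients have standard origins. Our source cells use the parametrization
behind Minty's theorem and Dudley's approximation of convex bodies
\cite{Minty,Dudley}. The monotonicity that we obtain by averaging conditional laws
parallels the Brenier--Strassen theorem \cite{GJ}. We use the covering bound for
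linear classes of \cite{Zhang}; Schatten classes were treated by related methods in
\cite{LDZK}. The lower bound uses Poissonization and moment matching, as in support
size estimation \cite{VV,WY}. A related reduction for Wasserstein distances appears
in \cite{NWR}.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=2em]
\item We prove the upper bound $r_k(n,d)$ uniformly over all sources. It covers two
sample estimation, sources fitted to the data, and kernel targets.
\item We prove a minimax lower bound that matches it jointly in $n$ and $d$, up to
logarithms, for all $d\gtrsim\log n$.
\item We show that adaptation to the smaller dimension already fails for the plug-in
estimator in a fixed target dimension.
\item We give a deterministic linear certificate for any increase of wIGW under a
change of target. Its slopes have $k$-dimensional complexity up to a factor of bounded
Schatten $4$-norm. This handles the nonconvexity of \eqref{eq:wigw} and is the origin
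of the number $4/3$.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:metric} records metric properties, and Section~\ref{sec:main} states
the main results. Sections~\ref{sec:certificate} and~\ref{sec:potentials} develop the
tools for the upper bound, and Section~\ref{sec:refinements} those for the lower
bounds. Section~\ref{sec:conclusion} lists what remains open.
Appendices~\ref{app:certificate}--\ref{app:lower} contain all proofs, and
Appendix~\ref{app:reference} states the external results on which they rely.

\section{Metric foundations for wIGW}\label{sec:metric}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$
and may change between occurrences. We write $L=\log n$ and $\nu f=\int f\,d\nu$. In
the auxiliary results and proofs, $n$ exceeds a threshold depending on $k$, so powers
of $L$ absorb constants. The Schatten $4$-norm is $\norm A_4=\norm{AA^\top}_F^{1/2}$.
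It satisfies $\norm A_{\rm op}\le\norm A_4$ and
$\norm{AB^\top}_F\le\norm A_4\norm B_4$. For a vector valued $f\in L^2(\mu)$, put
\[
 K_f(x,x')=\ip{f(x)}{f(x')},\qquad S_f=\int ff^\top d\mu,
 \qquad\text{so that}\quad\norm{K_f}_{L^2(\mu\otimes\mu)}=\norm{S_f}_F .
\]

\begin{lemma}[Triangle inequality and continuity]\label{lem:metric}
For laws on unit balls of any dimensions,
\[
 \wIGW(\mu,\nu)\le\wIGW(\mu,\rho)+\wIGW(\rho,\nu),\qquad \wIGW(\mu,\nu)\le2 .
\]
If $\nu$ and $\nu'$ live in the same space, then $\wIGW(\nu,\nu')\le2W_2(\nu,\nu')$.
Hence wIGW is $2$-Lipschitz for $W_2$ in each argument.
\end{lemma}
\seeproof{pf:metric}

\begin{definition}[Distance seen by $k$-dimensional sources]
For $\nu,\nu'\in\cP(\B^d)$, set
\[
 \dk(\nu,\nu'):=\sup_{\mu\in\cP(\B^k)}|\wIGW(\mu,\nu)-\wIGW(\mu,\nu')|.
\]
\end{definition}

This is a pseudometric bounded by $2W_2$. By Lemma~\ref{lem:metric}, the supremum may
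be restricted to finitely supported sources.

\section{Uniform convergence and minimax rates}\label{sec:main}

\subsection{Upper bound and consequences}

\begin{theorem}[Uniform empirical rate]\label{thm:upper}
For every $k\ge1$ there is $C$ such that, for all $n\ge2$, $1\le d\le\infty$, and
$\nu\in\cP(\B^d)$,
\[
 \E\,\dk(\hat\nu_n,\nu)\le C(\log n)^C\,r_k(n,d).
\]
\end{theorem}
\seeproof{pf:upper}

Because the bound is uniform, the source may depend on the data.

\begin{corollary}[Two samples, fitted sources, and kernels]\label{cor:uses}
Let $n\ge2$ and $\nu\in\cP(\B^d)$.
\begin{enumerate}[label=(\roman*)]
\item If $d\ge k$ and $\mu\in\cP(\B^k)$, then
$\E|\wIGW(\hat\mu_n,\hat\nu_n)-\wIGW(\mu,\nu)|\le C(\log n)^Cr_k(n,d)$, whatever the
dependence between the two samples.
\item If $\hat\mu$ is a measurable minimizer of $\wIGW(\cdot,\hat\nu_n)$ over any
family $\mathcal F\subset\cP(\B^k)$, then
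$\E\,\wIGW(\hat\mu,\nu)\le\inf_{\mu\in\mathcal F}\wIGW(\mu,\nu)+C(\log n)^Cr_k(n,d)$.
\item Let the target instead live on a standard Borel space with a kernel
$\ip{\psi(y)}{\psi(y')}$, where $\psi$ is measurable with values in $\B^\infty$. In
\eqref{eq:wigw}, replace $m_\pi(x)$ by the conditional mean embedding
$\E_\pi[\psi(Y)\mid X=x]$. Then Theorem~\ref{thm:upper}, (i), and (ii) hold with
$d=\infty$.
\end{enumerate}
\end{corollary}
\seeproof{pf:uses}

\subsection{Lower bounds}

\begin{theorem}[Minimax optimality]\label{thm:lower}
For every $k\ge1$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and
$10^4\log n\le d\le\infty$,
\[
 \sup_{\mu\in\cP(\B^k)}\ \inf_{\widehat T}\ \sup_{\nu\in\cP(\B^d)}
 \E\bigl|\widehat T(Y_1,\dots,Y_n)-\wIGW(\mu,\nu)\bigr|\ge(\log n)^{-C}\,r_k(n,d).
\]
Here $Y_1,\dots,Y_n$ are independent with law $\nu$, and $\widehat T$ ranges over all
estimators.
\end{theorem}
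\seeproof{pf:lower}

Solving $r_k(n,d)=\varepsilon$ gives the sample size stated in the abstract.

\begin{remark}[Small targets]\label{rem:small}
For fixed $d$, the proof of Theorem~\ref{thm:upper} also gives the rate
$n^{-2/\max\{d,4\}}$, up to constants and logarithmic factors that depend on $k$ and
$d$; see the end of Appendix~\ref{pf:upper}. For $d=k\ge4$ this is $n^{-2/k}$.
Adaptation to the smaller dimension would mean that this rate persists for every
fixed $d>k$.
\end{remark}

\begin{proposition}[No exact adaptation in fixed dimension]\label{prop:fixed}
Let $k\ge4$ and $3k^2+k+2\le d<\infty$. For all large $n$ there are
$\mu\in\cP(\B^k)$ and $\nu\in\cP(\B^d)$ with $\wIGW(\mu,\nu)=0$ and
\[
 \E\,\wIGW(\mu,\hat\nu_n)\ge c_{k,d}\,n^{-a},\qquad
 a=\frac{2}{k+1}\Bigl(1+\frac{3k}{d-k-1}\Bigr)<\frac2k .
\]
\end{proposition}
\seeproof{pf:fixed}

For $k\ge4$, the plug-in exponent in fixed dimension therefore tends to $2/(k+1)$ as
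$d\to\infty$. The exponent at $d=\infty$ is the strictly smaller number $2/(k+4/3)$.

\section{A linear certificate for a change of target}\label{sec:certificate}

In this section $\mu\in\cP(\B^k)$ has finite support $\cX$, and $\nu,\nu'$ are carried
by a finite set $\cY\subset\B^d$ with $d<\infty$. We identify a map $f$ on $\cX$ with
the matrix whose rows are $\sqrt{\mu(x)}f(x)^\top$, and conversely. The Frobenius
inner product is then that of $L^2(\mu)$. Let $X$ be the matrix of the identity map
and let $\cC_\nu=\{m_\pi:\pi\in\Pi(\mu,\nu)\}$, a compact convex set. Then
\[
 \wIGW(\mu,\nu)=\min_{m\in\cC_\nu}\norm{mm^\top-XX^\top}_F .
\]
The \emph{centering} $P$ associated with a partition of $\cX$ subtracts from a map its
$\mu$-average on each cell. It is an orthogonal projection acting on the left, and
\begin{equation}\label{eq:cells}
 \ip{Pf}{g}=\sum_{\text{cells }A}\frac1{2\mu(A)}\sum_{x,x'\in A}\mu(x)\mu(x')
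 \ip{f(x)-f(x')}{g(x)-g(x')}.
\end{equation}
Averaging the conditional laws of a coupling over each cell preserves its marginals.
Thus $m-tPm\in\cC_\nu$ whenever $m\in\cC_\nu$ and $0\le t\le1$.

\begin{proposition}[Linear certificate]\label{prop:cert}
Suppose $\wIGW(\mu,\nu')>\wIGW(\mu,\nu)$, and let $m\in\cC_\nu$ be optimal. There are
a number $\gamma$, maps $F,Z:\cX\to\R^k$, a map $q$ into some Euclidean space, and a
matrix $W$ with $d$ columns such that
\[
 \wIGW(\mu,\nu')-\wIGW(\mu,\nu)\le2\gamma\le C,\qquad
 \norm F_F+\norm Z_F+\norm q_F+\norm W_4\le C,
\]
and such that $s=qW$ satisfies, for every centering $P$,
\begin{align}
 \max_{m'\in\cC_{\nu'}}\ip{s}{m'}&=\ip sm-\gamma,\label{eq:c1}\\
 \ip s{Pm}&\le\gamma/4+\ip{PF}{X},\label{eq:c2}\\
 \norm{Pq}_F^2&\le C\bigl(\norm{PZ}_F^2+\gamma\bigr).\label{eq:c3}
\end{align}
\end{proposition}
\seeproof{pf:cert}

By \eqref{eq:c1}, an ordinary transport problem with cost $-\ip{s(x)}y$ detects the
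increase. Inequality \eqref{eq:c2} bounds the loss from coarsening this problem, and
\eqref{eq:c3} bounds the variation of its slopes. Both bounds involve only maps into
$\R^k$. The target coordinates enter $s$ only through $W$.

\section{Polyhedral potentials and relative deviations}\label{sec:potentials}

Let $k\ge2$ and $d<\infty$, and fix $\cY\subset\B^d$ with $|\cY|\le n^3$. For a class
$\cG$ of functions on a finite set, $\sH(\cG,\eta)$ denotes the logarithm of the least
number of closed sup-norm balls of radius $\eta$ that cover it. A number is
\emph{dyadic} if it is an integer power of two. Put
\[
 \sB(\delta):=\delta^{-1}+\delta^{-(k-1)/2}\min\{d,\delta^{-2/3}\}^{1/4}.
\]
The function $\sB$ is decreasing. Moreover,
\begin{equation}\label{eq:B}
 \delta'\sB(\delta')\le2\delta\sB(\delta)\quad(\delta\le\delta'\le1),
 \qquad \sB(r)\le2nr\quad\text{for }r=r_k(n,d).
\end{equation}
Indeed, $\delta\sB(\delta)$ is nonincreasing for $k\ge3$ and lies in $[1,2]$ for
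$k=2$. For the second bound, estimate the minimum in $\sB$ by $d$ if
$d\le n^{4/(3k+4)}$ and by $r^{-2/3}$ otherwise.

\begin{definition}[Potentials at resolution $\delta$]\label{def:U}
For dyadic $\delta\in[1/n,1]$, let $\cU(\delta)$ consist of the functions
\[
 y\longmapsto\max_{i\le N}\{\ip{q_i}{Wy}+c_i\},\qquad y\in\cY,
\]
with the following properties. First, $N\le L\delta^{-k/2}$ and
$\norm W_4,|q_i|,|c_i|\le L$. Second, for every dyadic $h\in[\sqrt\delta,1]$, the set
$\{q_i\}$ is covered by at most $L^2h^{-k}$ balls of radius $Lh$. The dimension of the
vectors $q_i$ is unrestricted.
\end{definition}

\begin{lemma}[Entropy]\label{lem:entropy}
For $\eta\ge\delta$, one has $\sH(\cU(\delta),\eta)\le L^C\sB(\delta)/\eta$.
\end{lemma}
\seeproof{pf:entropy}

The dual potential of a certificate need not be uniformly close to such a function.
It does have simple minorants whose integrals are large enough.

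\begin{lemma}[Approximation from below]\label{lem:approx}
For dyadic $\delta\in[1/n,1]$ there is a finite class $\cV_\delta$ of functions
$\cY\to[0,L^C\sB(\delta)]$, independent of $\mu,\nu,\nu'$, such that
\[
 \sH(\cV_\delta,\eta)\le L^C\sB(\delta)/\eta\qquad\text{for all }\eta>0,
\]
with the following property. In the setting of Proposition~\ref{prop:cert}, let
$\ell_x$ be affine functions with slopes $s(x)$ and $|\ell_x(0)|\le|s(x)|$. Set
\begin{equation}\label{eq:UI}
 U=\max\{0,\max_{x\in\cX}\ell_x\},\qquad I=\int\ell_x(m(x))\,d\mu(x).
\end{equation}
If $\delta\ge\gamma/\sqrt L$, then some $V\in\cV_\delta$ satisfies $V\le U$ on $\cY$
and $\nu V\ge I-\gamma/4-C\delta$.
\end{lemma}
\seeproof{pf:approx}

The next lemma transfers the increments of these minorants between a law and its
empirical version.

\begin{lemma}[Relative deviations]\label{lem:dev}
Let $\cG$ be a class of functions $\cY\to[0,B]$ with $\sH(\cG,\eta)\le B/\eta$ for all
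$\eta>0$. Let $0<\theta\le1$, and let $\hat\nu_n$ be sampled from $\nu_*\in\cP(\cY)$.
With probability at least $1-n^{-2}$, for every $g\in\cG$ and both orderings
$(\nu,\nu')$ of the pair $\nu_*,\hat\nu_n$,
\[
 \nu'g\ge(1-\theta)\,\nu g-\frac{CBL}{\theta n}.
\]
\end{lemma}
\seeproof{pf:dev}

\section{Alignment and indistinguishable refinements}\label{sec:refinements}

For the lower bounds, let $\mu$ be uniform on $\frac12\B^k$. Its second moment matrix
is $\sigma I_k$ with $\sigma=1/(4k+8)$. Put $\kappa=\sqrt{\sigma/2}$. Write target
points as $y=(y',y'')\in\R^k\times\R^D$, and call a target \emph{admissible} if
$|y'|\le\frac12$ and $|y''|\le\kappa$ on its support. Split $m_\pi=(a,b)$ in the same
way, and define
\[
 \Phi(\pi)=\norm{a-\id}_{L^2(\mu)}+\norm{S_b}_F,\qquad
 \Phi(\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\Phi(\pi),\qquad
 \zeta(\nu)=\Bigl\lVert\int y'y^\top d\nu-(\sigma I_k,0)\Bigr\rVert_F .
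\]
The functional $\Phi$ fixes the alignment of the two spaces and so behaves well under
mixtures. It is comparable to wIGW when the moment defect $\zeta$ is small.

\begin{lemma}[Alignment]\label{lem:align}
For every admissible $\nu$, with constants independent of $D$,
\[
 \wIGW(\mu,\nu)\le\Phi(\nu)\le C\bigl(\wIGW(\mu,\nu)+\zeta(\nu)\bigr).
\]
Every $\pi\in\Pi(\mu,\nu)$ satisfies
\begin{equation}\label{eq:local}
 \E_\pi|X-Y'|^2\le C\bigl(\Phi(\pi)+\zeta(\nu)\bigr),\qquad
 \norm b_{L^2(\mu)}^2\le\sqrt D\,\Phi(\pi).
\end{equation}
\end{lemma}
\seeproof{pf:align}

We also need two random laws that look alike in a sample. One has few atoms, and the
other is mostly a prescribed law $\rho$.

\begin{lemma}[Indistinguishable priors]\label{lem:priors}
Let $\rho$ be a law on a standard Borel space, let $0<\theta\le1/14$, and let
$\ell=\lceil\log N\rceil$. There are random laws $\rho_0,\rho_1$ with the following
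properties as $N\to\infty$, uniformly in $\rho$ and $\theta$.
\begin{enumerate}[label=(\roman*)]
\item The unconditional laws of $N$ conditionally independent draws from $\rho_0$ and
from $\rho_1$ are at total variation distance $o(1)$.
\item With probability $1-o(1)$, $\rho_1$ is carried by at most $2N\ell^2/\theta$
points. For each fixed vector valued $f$ with $|f|\le1$, one has
$|\rho_1f-\rho f|=O_\Prob(N^{-1/2})$, with constants independent of $f$.
\item One has $\rho_0=(1-\lambda)\rho+\sum_{i=1}^\ell\lambda_i\hat\rho_i$ with
$\lambda=\sum_i\lambda_i$. The weights are functions of random integers
$N_1,\dots,N_\ell$. Given these, $\hat\rho_i$ is the empirical law of $N_i$ independent
draws from $\rho$; terms with $N_i=0$ are absent. For $0<\alpha<1$,
\[
 \E\sum_iN_i\le N\ell^2,\qquad \E\lambda\le14\theta,\qquad
 \E\sum_i\lambda_iN_i^{-\alpha}\le14\ell\,\theta^{1-\alpha}N^{-\alpha}.
\]
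\end{enumerate}
\end{lemma}
\seeproof{pf:priors}

\section{Conclusion}\label{sec:conclusion}

The statistical cost of wIGW is governed by the source dimension, with a bounded
correction from the target. For $k\ge3$ the target contributes a factor $d^{1/4}$ to
the sample size until the effective dimension reaches $k+4/3$. One target sample serves
all sources at once, and the plug-in estimator is minimax optimal up to logarithms
whenever $d\gtrsim\log n$.

Some questions remain. We have not optimized the logarithmic factors, and we assume
bounded supports. For $k\ge4$ and a fixed dimension $d>k$, we bound the exponent but
do not identify it exactly. Finally, the results concern the global value of
\eqref{eq:wigw}; they give no guarantee for local solvers.

\appendix

\section{Metric properties and the certificate}\label{app:certificate}

\subsection{Proof of Lemma~\ref{lem:metric}}\label{pf:metric}

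Glue couplings of $(\mu,\rho)$ and $(\rho,\nu)$, with mean maps $m_1$ and $m_2$, into a
Markov chain $X\to Z\to Y$. The mean map of $(X,Y)$ is $m(X)=\E[m_2(Z)\mid X]$. For an
independent copy of the chain,
\[
 (K_m-K_{m_1})(X,X')=\E\bigl[(K_{m_2}-K_{\id})(Z,Z')\mid X,X'\bigr].
\]
The inequalities of Jensen and Minkowski give the triangle inequality. The bound $2$
is immediate. In a common space,
$|K_m-K_\id|(x,x')\le|m(x)-x|+|m(x')-x'|$ and $\E|m(X)-X|^2\le\E|Y-X|^2$. This gives
the comparison with $W_2$. \qed

\subsection{Proof of Proposition~\ref{prop:cert}}\label{pf:cert}

\emph{A convex majorant.}
Let $\Delta=mm^\top-XX^\top$ and $|\Delta|=(\Delta^2)^{1/2}$. Define
\[
 \Psi(e)=\ip{\Delta m}{e}+\tfrac12\ip{|\Delta|e}{e}
 +2\norm{em^\top}_F^2+\tfrac12\norm{ee^\top}_F^2 .
\]
Expanding the square gives
\[
 \norm{(m+e)(m+e)^\top-XX^\top}_F^2
 =\norm\Delta_F^2+4\ip{\Delta m}e+2\ip{\Delta e}e+\norm{em^\top+me^\top+ee^\top}_F^2,
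\]
which is at most $\norm\Delta_F^2+4\Psi(e)$. Let $e$ minimize $\Psi$ over
$\cC_{\nu'}-m$. The hypothesis forces $\Psi(e)>0$. The gradient is
\[
 \nabla\Psi(e)=\Theta_1m+\Theta_2e,\qquad
 \Theta_1=\Delta+4em^\top,\qquad\Theta_2=|\Delta|+2ee^\top .
\]
The number $E=\ip{\nabla\Psi(e)}e$ is at least
$\Psi(e)+\norm{em^\top}_F^2+\norm{ee^\top}_F^2$. Set
\[
 w=\max\{\norm\Delta_F,\sqrt E\},\qquad\gamma=E/w,\qquad s=-\nabla\Psi(e)/w .
\]
Since $\norm m_F\le1$ and $\norm e_F\le2$, we have $0<\gamma\le w\le C$. Also
\begin{equation}\label{eq:small}
 \norm{em^\top}_F^2\le w\gamma,\qquad\norm{ee^\top}_F^2\le w\gamma .
\end{equation}
Because $w$ equals $\norm\Delta_F$ or $\gamma$,
\[
 \wIGW^2(\mu,\nu')\le\norm\Delta_F^2+4w\gamma\le(\norm\Delta_F+2\gamma)^2 .
\]
This is the lower bound on $\gamma$. By first order optimality, $m+e$ maximizes
$\ip s\cdot$ over $\cC_{\nu'}$. As $\ip se=-\gamma$, this proves \eqref{eq:c1}.

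\emph{Factorization.}
Take polar decompositions $m=A_1U_1$ and $X=A_2U_2$, where $A_1=(mm^\top)^{1/2}$,
$A_2=(XX^\top)^{1/2}$, and $U_iU_i^\top$ projects onto the range of $A_i$. With the
$k\times d$ contraction $O=U_2^\top U_1$,
\[
 m=XO+b,\qquad b=(A_1-A_2)U_1 .
\]
If $v$ is a unit eigenvector of $A_1-A_2$ with eigenvalue $\lambda$, then
$|\ip v{\Delta v}|=|\lambda|\ip v{(A_1+A_2)v}\ge\lambda^2$. Summing squares over an
eigenbasis gives $\norm b_4^4\le\norm\Delta_F^2\le w^2$. This is a case of a known
square root inequality \cite{Ando}. Hence $s=qW$ with
\[
 p=-\frac{\Theta_1X}{w},\qquad
 q=\Bigl(p,\ -\frac{\Theta_1}{\sqrt w},\ -\frac{\Theta_2}{\sqrt w}\Bigr),\qquad
 W=\begin{pmatrix}O\\ b/\sqrt w\\ e/\sqrt w\end{pmatrix}.
\]
By \eqref{eq:small}, $\norm{\Theta_i}_F\le5w$ and $\norm e_4\le\sqrt w$. Therefore
$\norm q_F\le C$ and $\norm W_4\le k^{1/4}+2$.

\emph{Coarsening.}
Fix a centering $P$ and put $\beta=\norm{P\Delta}_F^2/w+\norm{PX}_F^2$. Note that
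$\norm{P|\Delta|}_F=\norm{P\Delta}_F$. We have
$-w\ip s{Pm}=\ip{P\Theta_1}{mm^\top}+\ip{P\Theta_2}{me^\top}$. Substituting
$mm^\top=XX^\top+\Delta$ gives
\[
 \ip s{Pm}=\ip{P(p+X)}X-\beta-\frac1w\Bigl(4\ip{P\Delta}{em^\top}
 +\ip{P|\Delta|}{me^\top}+2\ip{ee^\top}{Pme^\top}\Bigr).
\]
By \eqref{eq:small}, the first two terms in parentheses contribute at most
$5\sqrt{\beta\gamma}$. If $\beta\ge\gamma$, the third contributes at most
$2\gamma\le2\gamma^{3/4}\beta^{1/4}$. If $\beta\le\gamma$, then
\[
 \norm{Pm}_4^2=\norm{P(\Delta+XX^\top)P}_F\le\sqrt{w\beta}+\beta\le2\sqrt{w\beta},
\]
and $\norm{Pme^\top}_F\le\norm{Pm}_4\norm e_4$ bounds the contribution by
$3\gamma^{3/4}\beta^{1/4}$. In both cases,
\begin{equation}\label{eq:key}
 \ip s{Pm}\le\ip{P(p+X)}X-\beta+5\gamma^{1/2}\beta^{1/2}+3\gamma^{3/4}\beta^{1/4}.
\end{equation}
By Young's inequality, the last three terms sum to at most $\gamma/4+C_0\beta$ for an
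absolute constant $C_0>0$. Optimality of $m$ along the segment $m-tPm$ gives
\[
 0\ge\ip{\Delta m}{Pm}=\norm{P\Delta}_F^2+\ip{P\Delta X}X,
\]
so $\beta\le\ip{P(X-\Delta X/w)}X$. Thus \eqref{eq:c2} holds with
$F=p+X+C_0(X-\Delta X/w)$, and $\norm F_F\le C$.

\emph{Variation of the slopes.}
Since $m+e$ maximizes $\ip s\cdot$ over $\cC_{\nu'}$, we have $\ip s{P(m+e)}\ge0$.
Moreover,
\[
 \ip s{Pe}=-\frac1w\Bigl(\ip{P\Delta}{em^\top}+\ip{P|\Delta|}{ee^\top}
 +4\norm{Pem^\top}_F^2+2\norm{Pee^\top}_F^2\Bigr)\le2\sqrt{\beta\gamma}.
\]
Add this to \eqref{eq:key} and use Young's inequality to absorb $\beta/2$. With
$Z=p+2X$, we obtain
\[
 \beta\le2\ip{P(p+X)}{PX}+C\gamma\le\tfrac12\norm{PZ}_F^2+C\gamma .
\]
Finally, $\norm{Pp}_F\le\norm{PZ}_F+2\sqrt\beta$ and
$\norm{P\Theta_i}_F/\sqrt w\le\sqrt\beta+4\sqrt\gamma$. This proves \eqref{eq:c3}.
\qed

\section{Entropy, approximation, and the upper bound}\label{app:upper}

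\subsection{Proof of Lemma~\ref{lem:entropy}}\label{pf:entropy}

\emph{Linear functions.}
Let $\mathcal Z$ be a finite set of vectors of norm at most one. The functions
$\ip v\cdot$ on $\mathcal Z$ with $|v|\le t$ have entropy at most
\begin{equation}\label{eq:linear}
 (t/\eta)^2\log(2|\mathcal Z|+1)
\end{equation}
at accuracy $\eta$. This is the usual perceptron argument. Start from $v'=0$. While
some $z\in\mathcal Z$ has $|\ip{v-v'}z|>\eta$, add $\pm\eta z$ to $v'$, with the sign
of that inner product. Each step lowers $|v-v'|^2$ by at least $\eta^2$, so there are
at most $(t/\eta)^2$ steps.

\emph{A common Schatten factor.}
Consider the arrays $(\ip{v_i}{Wy})_{i\le N,\,y\in\cY}$ with $|v_i|\le1$ and
$\norm W_4\le1$. Their entropy vanishes at accuracy $\eta\ge1$. For $\eta<1$, we claim
that it is at most
\begin{equation}\label{eq:schatten}
 C\log(2N|\cY|/\eta)\Bigl(N\min\{d,\eta^{-4/3}\}+\sqrt N\,\eta^{-2}\Bigr).
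\end{equation}
After a common rotation of the $v_i$, the rows of $W$ are orthogonal with
nonincreasing lengths. Let $D=\min\{N,d,\lceil\eta^{-4/3}\rceil\}$. The block $W_1$ of
the first $D$ rows, padded with zeros if needed, has $\norm{W_1}_F^2\le\sqrt D$. The
remaining block has operator norm at most $D^{-1/4}$, and it vanishes if $D=d$.

Round the first $D$ coordinates of each $v_i$ to an $\eta/3$-net of $\B^D$. This costs
entropy $ND\log(9/\eta)$. Given the rounded vectors, their part of the array is linear
in $W_1$. By \eqref{eq:linear}, approximating it within $\eta/3$ costs
$9\sqrt D\eta^{-2}\log(2N|\cY|+1)$. If $D<d$, apply \eqref{eq:linear} to the remaining
part separately for each $i$, at total cost $9ND^{-1/2}\eta^{-2}\log(2|\cY|+1)$. For
each possible value of $D$, these costs are bounded by \eqref{eq:schatten}.

\emph{Discarding affine functions.}
Members of $\cU(\delta)$ are bounded by $2L^2$, so assume $\delta\le\eta\le2L^2$. Put
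$\eta_0=\eta/L^5$ and fix a member. If $\eta_0\ge\sqrt\delta$, take the cover of
$\{q_i\}$ at the dyadic scale in $[\eta_0,2\eta_0)$. In each ball, keep only an affine
function with the largest intercept. This changes the maximum by at most $4L^2\eta_0$.
If $\eta_0<\sqrt\delta$, keep them all. In either case, the number kept is
\[
 N'\le L^2\max\{\eta_0,\sqrt\delta\}^{-k}\le L^2\sB(\delta)/\eta_0 .
\]

\emph{Encoding the slopes.}
For each dyadic $h\in[\sqrt\delta,1]$, choose a $2Lh$-dense subset $Q_h$ of $\{q_i\}$
with at most $L^2h^{-k}$ points. Link each $q_i$ to a nearest point of the finest
$Q_h$, each point of $Q_h$ to a nearest point of $Q_{2h}$, and each point of $Q_1$ to
zero. Then every $q_i$ is a sum of one difference vector from each of at most $L$
levels. Each level contains at most $L^2h^{-k}$ vectors of length at most $4Lh$, for
some $h\in[\sqrt\delta,1]$.

Apply \eqref{eq:schatten} to one level, normalized, with accuracy $\eta_0/h$. The error
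in its array is at most $4L^2\eta_0$. Since
$\min\{d,t^{4/3}\}\le t\min\{d,t^{4/3}\}^{1/4}$, the cost is at most
\[
 \frac{L^C}{\eta_0}\Bigl(h^{1-k}\min\{d,(h/\eta_0)^{4/3}\}^{1/4}
 +\frac{h^{2-k/2}}{\eta_0}\Bigr).
\]
Recall that $k\ge2$ and $\eta_0\ge\delta/L^5$. The first term in parentheses decreases
in $h$, so it is at most $L^C\sB(\delta)$. The second is at most
$L^5\max\{\delta^{-1},\delta^{-k/4}\}\le L^5\sB(\delta)$. Recording the links of the
$N'$ retained functions, and their intercepts within $\eta_0$, costs at most
$L^C\sB(\delta)/\eta_0$. The total error is at most $(4L^2+4L^3+1)\eta_0\le\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{pf:approx}

\emph{The finite classes.}
Let $\cU^\circ(\delta)$ be the set of centers of a minimal $\delta$-cover of
$\cU(\delta)$. It has entropy at most $L^C\sB(\delta)/\eta$ for every $\eta>0$. For
$\eta\le2\delta$ use its cardinality, and otherwise use an $\eta/2$-cover of
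$\cU(\delta)$. Let $\cV_\delta$ consist of all functions
\begin{equation}\label{eq:V}
 V=\max\Bigl\{0,\ \max_R R\,(\tilde f_R-\delta R)\Bigr\},\qquad
 \tilde f_R\in\cU^\circ(\delta R),
\end{equation}
where $R$ ranges over the dyadic numbers in $[1,1/\delta]$. Then
$0\le V\le2L^2/\delta$. By \eqref{eq:B},
\[
 \sH(\cV_\delta,\eta)\le\sum_RL^C\,R\,\sB(\delta R)/\eta\le L^C\sB(\delta)/\eta .
\]

\emph{Layers.}
The certificate is bounded only in $L^2(\mu)$, so we sort source points by its size.
For dyadic $h\in[n^{-1/2},1]$, first partition $\cX$ by the least dyadic
$t\ge\max\{1,|Z(x)|\}$. Split each class into at most $Ch^{-k}$ cells on which $Z$ has
diameter at most $th$. The resulting centering $P_h$ satisfies
$\norm{P_hZ}_F^2\le Ch^2$. By \eqref{eq:c3}, $\norm{P_hq}_F^2\le C(h^2+\gamma)$. Let
$R(x)$ be the least dyadic number with
\[
 R(x)^2\ge1+|F(x)|^2+|Z(x)|^2+|q(x)|^2+\frac1L\sum_h\frac{|P_hq(x)|^2}{h^2+\gamma}.
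\]
Then $\int R^2d\mu\le C$, and $|\ell_x|\le CR(x)$ on $\B^d$.

Fix $R\le1/\delta$ and a dyadic $h\in[\sqrt{\delta R},1]$. The layer
$\cX_R=\{x:R(x)=R\}$ meets at most $C(1+\log R)h^{-k}\le L^2h^{-k}$ cells of $P_h$. For
$x\in\cX_R$, the vector $q(x)/R$ is within $\sqrt{L(h^2+\gamma)}\le Lh$ of the average
of $q/R$ on its cell. Here we used $\gamma\le\sqrt L\delta\le\sqrt Lh^2$. Thus
$\{q(x)/R:x\in\cX_R\}$ satisfies the covering condition of Definition~\ref{def:U} at
resolution $\delta R$.

\emph{Representatives.}
For $R\le1/\delta$, split $\cX_R$ into at most $C(\delta R)^{-k/2}$ cells on which
$F(x)/R+x$ has diameter at most $\sqrt{\delta R}$. Leave all other points as
singletons, and let $P$ be the centering of this partition. The inequality
$\ip uv\le|u+v|^2/4$ shows that $\ip{F(x)-F(x')}{x-x'}\le\delta R^2$ within each cell.
By \eqref{eq:cells} and \eqref{eq:c2},
\[
 \ip s{Pm}\le\gamma/4+C\delta .
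\]
In each cell $A$, choose $z\in A$ maximizing $\int_A\ell_z(m(x))\,d\mu(x)$. The
$\mu$-average of this quantity over $z\in A$ is
$\int_A[\ell_x(m(x))-\ip{s(x)}{Pm(x)}]\,d\mu(x)$. Writing $z(x)$ for the
representative of the cell of $x$, we get
\begin{equation}\label{eq:reps}
 \int\ell_{z(x)}(m(x))\,d\mu(x)\ge I-\gamma/4-C\delta .
\end{equation}

Let $f_R$ be the maximum of $\ell_z/R$ over the representatives in $\cX_R$, or zero if
the layer is empty. Then $f_R\in\cU(\delta R)$. Choose
$\tilde f_R\in\cU^\circ(\delta R)$ within $\delta R$ of $f_R$, and define $V$ by
\eqref{eq:V}. We have $V\le U$, and
\[
 V\ge\ell_{z(x)}-C\delta R(x)^2\quad\text{on }\cY,\qquad\text{for every }x\in\cX .
\]
For $R(x)\le1/\delta$ this follows from the construction. For $R(x)>1/\delta$ it
follows from $V\ge0$ and $\ell_x\le CR(x)\le C\delta R(x)^2$. Integrate it against a
coupling of $\mu$ and $\nu$ with mean map $m$, and use \eqref{eq:reps}. \qed

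\subsection{Proof of Lemma~\ref{lem:dev}}\label{pf:dev}

For $0\le\phi\le M$ and real $\lambda$, convexity gives
$\nu_*e^{\lambda\phi/M}\le\exp((e^\lambda-1)\nu_*\phi/M)$. Apply Markov's inequality
with $\lambda=-\theta$ and with $\lambda=\log(1+\theta)$. Both $1-e^{-\theta}$ and
$\log(1+\theta)$ are at least $\theta(1-\theta)$. Hence, outside an event of
probability $2e^{-t}$,
\begin{equation}\label{eq:chernoff}
 \nu'\phi\ge(1-\theta)\nu\phi-\frac{Mt}{\theta n}\qquad\text{for both orderings.}
\end{equation}
Let $\eta_i=2^{-i}B$ for $0\le i\le i_*=\lceil\log_2n\rceil$. For $g\in\cG$ and
$i\ge1$, choose $f_i$ within $\eta_i/2$ of $g$ from a fixed minimal cover. Set $g_0=0$
and $g_i=\max\{g_{i-1},f_i-\eta_i/2\}$. Then $g-\eta_i\le g_i\le g$. The increment
$g_i-g_{i-1}$ takes values in $[0,\eta_{i-1}]$. It is determined by $f_1,\dots,f_i$, so
it ranges over at most $\exp(2^{i+2})$ functions.

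Apply \eqref{eq:chernoff} to all these increments with $t=2^{i+2}+3L$. The total
failure probability is at most $2i_*n^{-3}\le n^{-2}$. Summing over $i$ and using
$0\le g-g_{i_*}\le B/n$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Since $\dk\le2$, we may take $n$ large. Since $\mathsf d_1\le\mathsf d_2$ and
$r_2(n,d)\le2n^{-1/2}$, we may take $k\ge2$. Write $r=r_k(n,d)$, and denote the sampled
law by $\nu_*$.

\emph{A uniform event.}
Suppose first that $\nu_*$ is carried by a set $\cY$ of at most $n^3$ points. Replacing
$d$ by $\min\{d,n^3\}$ leaves $r$ unchanged, so assume $d<\infty$. For
$0\le j\le\log_2n$, put $\delta_j=2^{-j}$. Let $\cG_j$ be the class of all differences
$\bar V_j-\bar V_{j-1}$, where
\[
 \bar V_j=\max\{V_0,\dots,V_j\},\qquad V_i\in\cV_{\delta_i},\qquad\bar V_{-1}=0 .
\]
By Lemma~\ref{lem:approx}, $\cG_j$ satisfies the hypotheses of Lemma~\ref{lem:dev}
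with $B=L^C\sB(\delta_j)$. Apply that lemma for all $0\le j\le J\le\log_2n$ with
$\theta=2^{j-J}/(J+1)$. All conclusions hold together with probability at least
$1-1/n$. We show that $\dk(\hat\nu_n,\nu_*)\le L^Cr$ on this event.

\emph{Duality.}
Let $\mu$ be finitely supported. Let $(\nu,\nu')$ be an ordering of
$\nu_*,\hat\nu_n$ with $\wIGW(\mu,\nu')>\wIGW(\mu,\nu)$, and take the certificate of
Proposition~\ref{prop:cert}. It suffices to prove $\gamma\le L^Cr$, so assume
$\gamma\ge\sqrt L\,r$. By Kantorovich duality there is $u$ on
$\operatorname{supp}\nu'$, normalized by $\min u=0$, with
\[
 \max_{m'\in\cC_{\nu'}}\ip s{m'}=\int u^*(s(x))\,d\mu(x)+\nu'u,\qquad
 u^*(v)=\max_{y\in\operatorname{supp}\nu'}\{\ip vy-u(y)\}.
\]
The normalization gives $|u^*(v)|\le|v|$. Put $\ell_x(y)=\ip{s(x)}y-u^*(s(x))$, and
define $U,I$ by \eqref{eq:UI}. Then $|I|\le C$, and $U\le u$ on
$\operatorname{supp}\nu'$. By \eqref{eq:c1},
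\begin{equation}\label{eq:violation}
 \nu'U\le I-\gamma .
\end{equation}

\emph{Chaining.}
Choose $J$ with $\gamma/\sqrt L\le\delta_J<2\gamma/\sqrt L$; then $r\le\delta_J\le1$.
For $j\le J$, Lemma~\ref{lem:approx} supplies $V_j\in\cV_{\delta_j}$. Their running
maxima satisfy $\bar V_j\le U$ and $\nu\bar V_j\ge I-\gamma/4-C\delta_j$. Put
$\theta_j=2^{j-J}/(J+1)$ for $j\le J$ and $\theta_{J+1}=1$. On the uniform event,
\[
 \nu'U\ge\sum_{j=0}^J\nu'(\bar V_j-\bar V_{j-1})
 \ge\sum_{j=0}^J(1-\theta_j)\,\nu(\bar V_j-\bar V_{j-1})
 -\frac{L^C}n\sum_{j=0}^J\frac{\sB(\delta_j)}{\theta_j}.
\]
By \eqref{eq:B}, the last term is at most $L^C\sB(\delta_J)/n\le L^Cr$. Summation by
parts rewrites the preceding sum as
\[
 \sum_{j=0}^J(\theta_{j+1}-\theta_j)\,\nu\bar V_j
 \ge(1-\theta_0)(I-\gamma/4)-C\sum_{j=0}^J(\theta_{j+1}-\theta_j)\delta_j
 \ge I-\gamma/4-C\delta_J .
\]
The last step uses $\theta_0\le\delta_J$ and
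$(\theta_{j+1}-\theta_j)\delta_j=\delta_J/(J+1)$ for $j<J$. For large $n$ we have
$C\delta_J\le\gamma/4$, so $\nu'U\ge I-\gamma/2-L^Cr$. Together with
\eqref{eq:violation}, this gives $\gamma\le2L^Cr$. Hence
$\E\,\dk(\hat\nu_n,\nu_*)\le L^Cr$ for every law with at most $n^3$ support points.

\emph{General targets.}
Draw $n^3$ points from an arbitrary $\nu_*$, and resample $n$ of them with replacement.
The previous bound applies conditionally on the first sample. The event that no index
repeats is independent of the points and has probability at least $1/2$. Given this
event, the two empirical laws are distributed as $(\hat\nu_n,\hat\nu_{n^3})$ along one
independent sequence. Thus $\E\,\dk(\hat\nu_n,\hat\nu_{n^3})\le2L^Cr$.

Apply this at the sizes $n_j=n^{3^j}$. Since $\dk\le2W_2$ and
$\E W_2(\hat\nu_{n_j},\nu_*)\to0$,
\[
 \E\,\dk(\hat\nu_n,\nu_*)\le2\sum_{j\ge0}(3^jL)^Cr_k(n_j,d).
\]
With $\alpha=\min\{1/2,6/(3k+4)\}$, we have $r_k(n_j,d)\le2n^{-3^j\alpha}$. The terms
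with $j\ge1$ therefore sum to at most $Cn^{-2\alpha}\le Cr$. \qed

\medskip
To obtain Remark~\ref{rem:small}, replace Lemma~\ref{lem:entropy} by Bronshtein's
bound. For fixed $d$, it gives the same conclusion with
$\sB(\delta)=\delta^{1-\max\{d,4\}/2}$. This function is decreasing, is at least
$1/\delta$, and satisfies \eqref{eq:B} with $r=n^{-2/\max\{d,4\}}$. The rest of the
proof is unchanged.

\subsection{Proof of Corollary~\ref{cor:uses}}\label{pf:uses}

Both $\wIGW(\hat\mu_n,\mu)$ and $\wIGW(\mu,\hat\mu_n)$ are at most
$\dk(\hat\mu_n,\mu)$, because wIGW vanishes on the diagonal. By the triangle
inequality, the error in (i) is at most $\dk(\hat\mu_n,\mu)+\dk(\hat\nu_n,\nu)$. The
excess value in (ii) is at most $2\dk(\hat\nu_n,\nu)$. In (iii), every coupling with
$\psi_\#\nu$ lifts to a coupling with $\nu$ by disintegrating $\nu$ over $\psi$. The
kernel discrepancy therefore equals $\wIGW(\mu,\psi_\#\nu)$. Apply
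Theorem~\ref{thm:upper} in each case. \qed

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:align}}\label{pf:align}

Kernel norms are taken in $L^2(\mu\otimes\mu)$. Since $K_m=K_a+K_b$ and
$|a|,|x|\le\frac12$, we have $\norm{K_m-K_\id}\le\Phi(\pi)$. This is the first
inequality.

For the second, fix $\varepsilon>\wIGW(\mu,\nu)+\zeta(\nu)$ and a coupling with
$\norm{K_m-K_\id}\le\varepsilon$. As $\Phi\le2$, we may assume that $\varepsilon$ is
small. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S_m$, with
orthonormal eigenvectors $v_i=(v_i',v_i'')$. The finite rank operator with kernel
$K_m$ has the same nonzero eigenvalues. By the Hoffman--Wielandt inequality,
\[
 \sum_{i\le k}(\lambda_i-\sigma)^2+\sum_{i>k}\lambda_i^2\le\varepsilon^2 .
\]
For $i\le k$, Jensen's inequality and admissibility give
\[
 \sigma-\varepsilon\le\lambda_i\le\int\ip{v_i}y^2d\nu
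 \le\sigma|v_i'|^2+3\zeta(\nu)+\tfrac\sigma2|v_i''|^2 .
\]
Hence $|v_i''|^2\le C\varepsilon$ for $i\le k$. In
$S_b=\sum_i\lambda_iv_i''(v_i'')^\top$, the terms with $i>k$ form a block of a matrix
of Frobenius norm at most $\varepsilon$. Thus $\norm{S_b}_F\le C\varepsilon$, and so
$\norm{K_a-K_\id}\le C\varepsilon$.

Write $a(x)=Mx+f(x)$ with $\int f(x)x^\top d\mu=0$. The four terms of
\[
 (K_a-K_\id)(x,x')=\ip x{(M^\top M-I)x'}+\ip x{M^\top f(x')}
 +\ip{M^\top f(x)}{x'}+\ip{f(x)}{f(x')}
\]
are mutually orthogonal. Therefore
$\norm{M^\top M-I}_F+\norm{M^\top f}_{L^2(\mu)}\le C\varepsilon$. It follows that $M$
is within $C\varepsilon$ of an orthogonal matrix $Q$ and that
$\norm f_{L^2(\mu)}\le C\varepsilon$. Since $\mu$ is orthogonally invariant, the law of
$(QX,Y)$ is again a coupling. Its value of $\Phi$ is at most $C\varepsilon$.

Finally, \eqref{eq:local} follows from $\operatorname{Tr}S_b\le\sqrt D\norm{S_b}_F$ and
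\[
 \E|X-Y'|^2=\E|Y'|^2-\E|X|^2+2\E\ip X{X-a(X)}\le\sqrt k\,\zeta(\nu)+\Phi(\pi).
 \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:priors}}\label{pf:priors}

\emph{Matching moments.}
Take the $\ell+2$ nodes $0$, $w_0=\theta/\ell^2$, and $w_i=i^2/\ell^2$ for
$1\le i\le\ell$. The divided difference weights $c_w=\prod_{w'\ne w}(w-w')^{-1}$
annihilate polynomials of degree at most $\ell$. The weights $c_0$ and $c_{w_0}$ have
opposite signs, and
\[
 \frac{|c_{w_i}|}{|c_0|}=\frac{\theta}{i^2-\theta}\cdot
 \frac{2(\ell!)^2}{(\ell-i)!(\ell+i)!}\le\frac{4\theta}{i^2}\qquad(i\ge1).
\]
Normalize the two signed parts to probability measures $\omega_0,\omega_1$, with
$\omega_0$ charging zero. Their moments agree up to order $\ell$. Moreover,
$\omega_0(0)\ge1-7\theta$, $\omega_0(w_0)=0$, and $\omega_1$ is carried by
$[\theta/\ell^2,1]$.

\emph{The random laws.}
For $\omega\in\{\omega_0,\omega_1\}$ and each node $w>0$, take independent Poisson
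processes $\Xi_w$ of intensity $N\omega(w)\rho/w$. Set
\[
 \Lambda=\omega(0)\rho+\sum_{w>0}\frac wN\sum_{z\in\Xi_w}\delta_z .
\]
Let $\rho_0,\rho_1$ be the corresponding normalizations, with the value $\rho$ if
$\Lambda=0$. For $|f|\le1$, one has $\E\Lambda f=\rho f$ and
$\E|\Lambda f-\rho f|^2\le1/N$. In particular, the total mass is
$1+O_\Prob(N^{-1/2})$. Under $\omega_1$, the number of points is Poisson with mean at
most $N\ell^2/\theta$. This proves (ii).

Under $\omega_0$, let $N_i$ be the number of points of $\Xi_{w_i}$. The total mass is
at least $1/2$, so $\lambda_i\le2w_iN_i/N$. Also $\sum_i\E[w_iN_i/N]\le7\theta$ and
$\ell^{-2}\le w_i\le1$. Thus
$\lambda_iN_i^{-\alpha}\le2N^{-\alpha}(w_iN_i/N)^{1-\alpha}$, and Jensen's inequality
completes the proof of (iii).

\emph{Indistinguishability.}
Given $\Lambda$, observe a Poisson process of intensity $2N\Lambda$. Mark each atom of
$\Lambda$ by the number $j$ of times it is observed, and give mark one to points from
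$\omega(0)\rho$. By the marking theorem, the points with marks $j\ge1$ form independent
Poisson processes with intensities
\[
 2N\rho\int e^{-2w}\frac{(2w)^{j-1}}{j!}\,d\omega(w).
\]
Couple the processes for $\omega_0$ and $\omega_1$ through their common intensity.
Expanding the exponential and using the matched moments, the probability that they
differ is at most
\[
 2N\sum_{i+j-1>\ell}\frac{2^{i+j-1}}{i!\,(j-1)!}=2N\sum_{t>\ell}\frac{4^t}{t!}=o(1).
\]
With probability $1-o(1)$ there are at least $N$ observations. Given $\Lambda$ and
their number, the first $N$ in random order are independent draws from the normalized
law. This proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

For $\mu=\delta_0$ and $\nu=(1-t)\delta_0+t\delta_v$ with $|v|=1$, the discrepancy is
$t^2$. Comparing $t=\frac12$ with $t=\frac12+cn^{-1/2}$ gives the usual two point lower
bound $cn^{-1/2}$. This suffices for $k\le2$. From now on let $k\ge3$, let $\mu$ be as
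in Section~\ref{sec:refinements}, and put $\alpha=6/(3k+4)\le6/13$.

\emph{Parameters.}
Let $\theta=L^{-A}$, where $A\ge k$ will be chosen at the end as a function of $k$.
Set $n'=nL^3/\theta$ and
\begin{gather*}
 K=\Bigl\lfloor\min\Bigl\{\frac d{10^4L},\,n^{4/(3k+4)}\Bigr\}\Bigr\rfloor,\qquad
 D=\lceil5000KL\rceil,\\
 h=\Bigl(\frac{K^{1/2}D^{-1/4}}{n'}\Bigr)^{1/(k+1)},\qquad
 p=hK^{1/2}D^{1/4},\qquad N=\lceil2pn\rceil .
\end{gather*}
Then $K\ge1$ and $k+D\le d$. Also
$p^{k+1}\le CK^{(3k+4)/4}L^{k/4}/n'=o(1)$, so $p\le\frac12$. Consequently,
\begin{equation}\label{eq:params}
 pn'=Kh^{-k},\qquad p^2=h^2K\sqrt D,\qquad K\le h^{-4/3}.
\end{equation}
Both $1/h$ and $N$ are at least a fixed positive power of $n$. The number $h^2$ is at
least the second term of \eqref{eq:rate} divided by a power of $L$. It therefore
suffices to prove the lower bound $ch^2$.

\emph{Cells.}
Pair each cube $Q$ of the grid $h\mathbb Z^k$ with $-Q$, and intersect their union with
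$\frac12\B^k$. This gives at most $Ch^{-k}$ cells, each of mass at most $Ch^k$. The
cell index $j(x)$ is an even function almost everywhere. Points within distance $t$ of
a grid hyperplane have $\mu$-mass at most $Ct/h$. For any coupling $\pi$ of $\mu$ with
an admissible $\nu$, \eqref{eq:local} thus gives
\begin{equation}\label{eq:cross}
 \pi\bigl(j(X)\ne j(Y')\bigr)\le\inf_{t>0}\Bigl(\frac{Ct}h+\frac{\E|X-Y'|^2}{t^2}\Bigr)
 \le C\Bigl(\frac{\Phi(\pi)+\zeta(\nu)}{h^2}\Bigr)^{1/3}.
\end{equation}

\emph{The two priors.}
For every \emph{label} $(j,l)$, with $j$ a cell and $1\le l\le K$, draw $e_{jl}$
independently and uniformly from $\{\pm D^{-1/2}\}^D$. Define
\[
 \psi(x,l)=(x,\kappa e_{j(x)l}),\qquad g(x)=\frac\kappa K\sum_le_{j(x)l}.
\]
Let $\rho$ be the product of $\mu$ and the uniform law on $\{1,\dots,K\}$. Take
$\rho_0,\rho_1$ from Lemma~\ref{lem:priors}, independently of the vectors $e_{jl}$. Let
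$\nu_{\rm c}$ be the law of $(X,-\frac p{1-p}g(X))$ for $X\sim\mu$, and set
\[
 \nu^{(i)}=(1-p)\,\nu_{\rm c}+p\,\psi_\#\rho_i,\qquad i=0,1 .
\]
These targets are admissible. We call their two components \emph{common} and
\emph{rare}. Since $g$ is even, $\zeta(\nu_{\rm c})=\zeta(\psi_\#\rho)=0$. With
probability $1-o(1)$, at most $N$ of $n$ observations are rare. By
Lemma~\ref{lem:priors}(i), the laws of the observations under the two priors are at
total variation distance $o(1)$.

\emph{The target $\nu^{(1)}$ has large discrepancy.}
Lemma~\ref{lem:priors}(ii) gives $\zeta(\nu^{(1)})=O_\Prob(p/\sqrt N)$. By
\eqref{eq:params}, $p/\sqrt N$ is at most $h^{(k+2)/2-1/3}$ times a power of $L$. As
$k\ge3$, we get $\zeta(\nu^{(1)})=o_\Prob(h^2)$.

Call a label \emph{missing} if no atom of $\rho_1$ carries it. Let $\varphi_j$ be the
fraction of missing labels in cell $j$, and let $z_j$ be the sum of their vectors
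$e_{jl}$. With probability $1-o(1)$, there are at most $2N\ell^2/\theta\le CKh^{-k}/L$
atoms. Each label has $\rho$-mass at most $Ch^k/K$, so on this event
$\int\varphi_{j(x)}d\mu\ge\frac12$. With probability $1-o(1)$ we also have
\begin{equation}\label{eq:incoherent}
 \bigl|\ip{z_j}{e_{j'l}}-\mathbf 1\{j'=j\text{ and }(j,l)\text{ is missing}\}\bigr|
 \le\tfrac1{20}\qquad\text{for all }j,j',l .
\end{equation}
Indeed, given $\rho_1$ and $e_{j'l}$, the difference is a sum of at most $KD$
independent signs divided by $D$. Hoeffding's inequality bounds each failure
probability by $2e^{-D/(800K)}\le2n^{-6}$, and there are at most $n^5$ triples. In
particular, $|z_j|^2\le2K$.

Work on these events, and let $\pi\in\Pi(\mu,\nu^{(1)})$. A rare target point never has
a missing label, so it satisfies $\ip{z_{j(X)}}{Y''}\le\kappa/20$. A common target point
satisfies
\[
 \ip{z_{j(X)}}{Y''}\le\frac{\kappa p}{1-p}
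 \Bigl(\tfrac1{20}-\varphi_{j(Y')}+\mathbf 1\{j(X)\ne j(Y')\}\Bigr).
\]
Under $\nu_{\rm c}$ the coordinate $Y'$ has law $\mu$. Taking expectations gives
\[
 \E\ip{z_{j(X)}}{b(X)}\le\kappa p
 \Bigl(\tfrac1{10}-\tfrac12+2\pi\bigl(j(X)\ne j(Y')\bigr)\Bigr).
\]
If $\Phi(\pi)+\zeta(\nu^{(1)})\le c_1h^2$ for a small constant $c_1$, then
\eqref{eq:cross} makes this at most $-\kappa p/4$. By Cauchy--Schwarz,
$\norm b_{L^2(\mu)}^2\ge cp^2/K$. Then \eqref{eq:local} and \eqref{eq:params} give
$\Phi(\pi)\ge ch^2$. In either case, $\Phi(\pi)+\zeta(\nu^{(1)})\ge ch^2$. By
Lemma~\ref{lem:align},
\begin{equation}\label{eq:far}
 \wIGW(\mu,\nu^{(1)})\ge ch^2\qquad\text{with probability }1-o(1).
\end{equation}

\emph{The target $\nu^{(0)}$ has small discrepancy.}
The expectation of $\ip{g(x)}{g(x')}^2$ is $\kappa^4/(K^2D)$ for points in different
cells and at most $3\kappa^4/K^2$ for points in the same cell. Since $h^kD\le1$ by
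\eqref{eq:params},
\begin{equation}\label{eq:Sg}
 \E\norm{S_g}_F\le\frac C{K\sqrt D}=\frac{Ch^2}{p^2}.
\end{equation}
In the notation of Lemma~\ref{lem:priors}(iii), the event
$\Omega=\{\lambda\le\sqrt\theta,\ \sum_iN_i\le n^2\}$ has probability $1-o(1)$. Put
$\tau^2=p\sqrt\theta$ and $\psi^\tau(x,l)=(x,\tau\kappa e_{j(x)l})$. The law
$\psi^\tau_\#\rho$ has $\zeta=0$, and its natural coupling with $\mu$ has discrepancy
$\tau^2\norm{S_g}_F$. Let $\Phi_i=\Phi(\psi^\tau_\#\hat\rho_i)$. Condition on the
vectors and on the integers $N_i$. The expected moment defect of
$\psi^\tau_\#\hat\rho_i$ is at most $N_i^{-1/2}$. On $\Omega$,
Theorem~\ref{thm:upper} and Lemma~\ref{lem:align} therefore bound the conditional
expectation of $\Phi_i$ by
\begin{equation}\label{eq:Phii}
 C\tau^2\norm{S_g}_F+L^{C_2}N_i^{-\alpha},
\end{equation}
where $C_2$ does not depend on $A$.

Take a nearly optimal coupling for each $\Phi_i$, with mean map $(a_i,b_i)$, and undo
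the scaling by $\tau$. Mix these couplings with the natural couplings of $\mu$ with
$\nu_{\rm c}$ and with $\psi_\#\rho$. We obtain a coupling of $\mu$ and $\nu^{(0)}$
with
\[
 a-\id=p\sum_i\lambda_i(a_i-\id),\qquad b=p\sum_i\lambda_i(b_i/\tau-g).
\]
Since $b\mapsto\norm{S_b}_F^{1/2}$ is a norm,
$\norm{S_b}_F\le2p^2\lambda\sum_i\lambda_i(\tau^{-2}\norm{S_{b_i}}_F+\norm{S_g}_F)$. On
$\Omega$, this gives
\[
 \Phi(\nu^{(0)})\le2p\sum_i\lambda_i\Phi_i+2p^2\theta\norm{S_g}_F .
\]
By \eqref{eq:Sg}, \eqref{eq:Phii}, and Lemma~\ref{lem:priors}(iii),
\[
 \E[\Phi(\nu^{(0)})\mathbf 1_\Omega]\le C\theta h^2
 +CL^{C_2+1}\theta^{1-\alpha}pN^{-\alpha}.
\]
Now $N\ge\theta L^{-3}Kh^{-k}$. Using $K\le h^{-4/3}$ and $\alpha(k+4/3)=2$,
\[
 p(Kh^{-k})^{-\alpha}\le CL^{1/4}h^{1+k\alpha}K^{3/4-\alpha}\le CL^{1/4}h^2 .
\]
Hence $\E[\Phi(\nu^{(0)})\mathbf 1_\Omega]\le Ch^2(\theta+L^{C_2+3}\theta^{1-2\alpha})$.
Since $1-2\alpha\ge1/13$, the choice $A=k+13(C_2+4)$ makes this $o(h^2)$. By
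Lemma~\ref{lem:align},
\begin{equation}\label{eq:near}
 \wIGW(\mu,\nu^{(0)})=o_\Prob(h^2).
\end{equation}

\emph{Conclusion.}
Let $c$ be the constant in \eqref{eq:far}, and suppose an estimator has worst case risk
at most $ch^2/16$. Threshold it at $ch^2/2$. By \eqref{eq:far}, \eqref{eq:near}, and
Markov's inequality, this test has total error at most $\frac12+o(1)$ between the two
priors. That contradicts their total variation distance $o(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{pf:fixed}

Constants may now depend on $d$. Let $D=d-k$ and $h=n^{-1/(k+1)}$. Use the source and
the cells of the preceding proof. By a volume argument on the sphere, there are unit
vectors $e_j\in\R^D$, one per cell, with $\ip{e_j}{e_{j'}}\le1-t$ for $j\ne j'$, where
$t=ch^{2k/(D-1)}$. Let $\nu$ be the law of
\[
 \bigl(X,\ \kappa(\xi-h)e_{j(X)}\bigr),\qquad X\sim\mu,\quad
 \xi\sim\operatorname{Bernoulli}(h)\text{ independent}.
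\]
Then $\wIGW(\mu,\nu)=\zeta(\nu)=0$. Since $6k/(D-1)<2/k\le\frac12$, we have
$\zeta(\hat\nu_n)=O_\Prob(n^{-1/2})=o_\Prob(h^2t^3)$. The sample mean of $\xi$ is
$\bar\xi=h+O_\Prob(h^{1+k/2})=h+o_\Prob(ht)$.

Call a cell \emph{empty} if it contains no observation with $\xi=1$. Each cell is empty
with probability at least $(1-Ch^{k+1})^n\ge c$. Hence, with probability at least $c$,
the union $G$ of the empty cells has $\mu(G)\ge c$. Put $z_j=(1+t)e_j$ for empty cells
and $z_j=e_j$ otherwise. For an observation with $\xi=1$ in cell $j'$, we have
$\ip{z_j}{e_{j'}}\le1$ for every $j$. Thus every $\pi\in\Pi(\mu,\hat\nu_n)$ satisfies
\[
 \kappa^{-1}\E\ip{z_{j(X)}}{b(X)}
 \le\bar\xi-h\bigl(1+t\mu(G)\bigr)+4h\,\pi\bigl(j(X)\ne j(Y')\bigr).
\]
Suppose $\Phi(\pi)\le c_1h^2t^3$ for a small constant $c_1$. On an event of probability
at least $c$, \eqref{eq:cross} makes the right side at most $-cht$. Then
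\eqref{eq:local} gives $\Phi(\pi)\ge ch^2t^2$, a contradiction for large $n$. So
$\Phi(\hat\nu_n)\ge c_1h^2t^3$ with probability at least $c$. Lemma~\ref{lem:align}
yields $\E\,\wIGW(\mu,\hat\nu_n)\ge ch^2t^3\ge cn^{-a}$. \qed

\section{Reference theorems used}\label{app:reference}

\emph{Kantorovich duality} \cite[Theorem~5.10]{Villani}. For finitely supported laws
$\mu,\nu$ and a real function $G$,
\[
 \max_{\pi\in\Pi(\mu,\nu)}\int G\,d\pi
 =\min_u\Bigl\{\int\max_{y\in\operatorname{supp}\nu}[G(x,y)-u(y)]\,d\mu(x)+\nu u\Bigr\}.
\]

\emph{Consistency in $W_2$.} On a bounded Polish metric space,
$\E W_2(\hat\nu_n,\nu)\to0$. This follows from almost sure weak convergence of
empirical laws and \cite[Theorem~6.9]{Villani}.

\emph{Hoffman--Wielandt inequality} \cite{HW}. For symmetric matrices with
decreasingly ordered eigenvalues,
$\sum_i(\lambda_i(A)-\lambda_i(B))^2\le\norm{A-B}_F^2$.

\emph{Hoeffding's inequality.} A sum $S$ of $M$ independent uniform signs satisfies
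$\Prob(|S|>t)\le2e^{-t^2/(2M)}$.

\emph{Bronshtein's bound} \cite{Bronshtein}. The convex functions on $\B^d$ that are
$1$-Lipschitz and bounded by one have sup-norm entropy at most $C_d\eta^{-d/2}$ at
accuracy $\eta$. This is used only for Remark~\ref{rem:small}.

\end{document}
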